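# On the Number of Matrix–Vector Products Needed to Optimize Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many products with the transition matrix, or its transpose, are needed to optimize a Markov Decision Process (MDP) with known rewards. For the discount factor $\gamma$ and $H=(1-\gamma)^{-1}$, every randomized method needs $\widetilde\Omega(\sqrt H)$ products on some process whose size is a fixed, large polynomial in $H$. This holds in exact arithmetic and without a linear span assumption. Nested proximal envelopes attain $\widetilde{\mathcal O}(\sqrt H)$ products, so the exponent is exact. We also find the trade-off between products and sampled transitions. For average-reward processes with bias span at most $B$, the corresponding complexity of accuracy $\varepsilon\le 1/16$ is $\widetilde\Theta(\sqrt{B/\varepsilon})$. All estimates count accesses to the transition matrix and leave other computations free.

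## 1 Introduction

Acceleration turns the condition number of a smooth convex problem into its square root. For a discounted MDP the natural condition number is the horizon $H=(1-\gamma)^{-1}$, and value iteration multiplies the transition matrix $P$ by $\widetilde{\mathcal O}(H)$ vectors. Methods confined to the span of past Bellman residuals cannot improve this dependence [4, 9]. That restriction, however, leaves out smoothing, primal–dual and sketching methods.

This work is motivated by an approach of the first kind. Pasechnyuk and Matyukhin [12] smooth the minimax form of the MDP problem into a SoftMax function and minimize it inside an accelerated proximal envelope. Their estimates have the form $\operatorname{nnz}(P)$ times a factor. Up to logarithms, and with the distance to the solution suppressed, this factor is $H/\varepsilon$ in the discounted case and $1/\varepsilon$ in the average-reward case. Now $\operatorname{nnz}(P)$ is the cost of one product with $P$, and a gradient of the smoothed function takes two products. We therefore ask how small the factor can be for any method built from such products.

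Up to logarithms, the answer is $\sqrt H$ for sufficiently large discounted processes. It is $\sqrt{B/\varepsilon}$ for average-reward processes with bias span $B$. These are oracle complexities, which limits them in two ways. The upper bound does not charge for solving auxiliary sparse MDPs. The lower bound charges a full product for reading a column of $P$, so it does not bound the running time of coordinate methods, including that of [12].

The results are collected in Section 2. Section 2.1 states the model and gives the lower bound, and Section 2.2 describes the matching method. Earlier work is discussed in Section 2.3, and the average-reward problem is treated in Section 2.4. The longer proofs are in the appendices.

## 2 Access to the transition matrix and proximal envelopes

### 2.1 Theoretical limits

Consider an MDP with $n$ states, $m$ state–action pairs, rewards $r\in[0,1]^m$ and transition matrix $P\in\mathbb R^{m\times n}$ with rows $P_{ia}$. Everything except $P$ is known. A *$(T,k)$-method* is a measurable randomized algorithm that

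1. makes at most $T$ adaptive queries $(v,\mu)\mapsto(Pv,P^\top\mu)$, with arbitrary real vectors and exact answers;
2. draws at most $k$ independent successor states from each row of $P$;
3. returns a stationary, possibly random, policy.

The case $k=0$ is the pure matrix–vector model. A policy is $\varepsilon$-optimal if its expected discounted reward from the initial state is within $\varepsilon$ of the best one. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide powers of $\log(mH/(\varepsilon\delta))$, where $\delta$ is the failure probability.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $H\ge2$, $T\ge1$, $k\ge0$ and*
$$T(T+k)\le c_0H/\log_2^4H .$$
*For every $(T,k)$-method there is a discounted MDP with horizon $H$ and $m\le H^C$ on which, with probability at least $2/3$, the returned policy is not $H/8$-optimal.*

The hard process has about $T$ levels, and each level must be crossed with the right tag. A wrong tag causes a small leak of probability. Random perturbations of the rows conceal this leak unless a query is designed for that tag. The method therefore learns one level per query, and a level takes $\widetilde{\mathcal O}(T+k)$ steps to cross.

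**Parameters.** We round $H$ down to an integer. A small $c_0$ forces $H$ to be large, and $o(1)$ refers to $H\to\infty$. Put
$$L=\lceil\log_2H\rceil,\qquad d=64\max\{T+k,\lceil H^{1/3}\rceil\},\qquad \lambda=\frac1{2dL^2},$$
$$s=5L,\qquad R=400L/\lambda,\qquad M=T+2,\qquad Q=H^{150},\qquad N=H^{286}.$$
The levels are crossed in the order $M,M-1,\dots,1$. Each level consists of $R$ *tests*, and each test consists of $s$ *rounds*. For small $c_0$ the total number of rounds is $MRs\le H/8$, and $\lambda\ge1/H$.

**Public data.** A *tag* is a pair $z=(x,y)\in[Q]^2$. For each round $\tau$ and tag $z$, choose a *list* $(j_1,j_1'),\dots,(j_d,j_d')$ of $2d$ independent uniform labels from $[N]$. Let $U_{\tau z}$ be the set of labels in this list that differ from $j_1$.

**Hidden data.** Let $y_0=1$, and let $y_1,\dots,y_M$ be independent and uniform in $[Q]$. At level $t$ the tag $(y_t,y_{t-1})$ is *true* and all others are *false*.

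Independently for each test and tag, choose $s$ bits $\xi_{\tau z}$, one per round. They are uniform subject to having an even sum for the true tag and an odd sum for a false tag.

For each $\tau$, $z$ and $b\in\{0,1\}$, take an independent standard Gaussian vector $G\in\mathbb R^d$ and set
$$X=G+\lambda H^2\,\mathbf 1[b\ne\xi_{\tau z}]\,e_1,\qquad q_1=\frac{L+X_1}{H^2},\qquad q_i=\frac{L+X_i}{2dL}\quad(i\ge2),$$
$$p_{\tau zb}=\sum_{i=1}^d\Big(q_i\,e_{j_i}+\big(\tfrac1d-q_i\big)e_{j_i'}\Big)\in\mathbb R^N. \tag{1}$$
With probability $1-o(1)$, all Gaussian coordinates have absolute value at most $L$. Then every $q_i$ lies in $[0,1/d]$, so (1) is a distribution. Moreover, $q_1\le 2L/H^2$ if $b=\xi_{\tau z}$, and $q_1\ge\lambda$ otherwise.

**States and actions.**

1. In the initial state, the controller chooses $x\in[Q]$ and moves to the *junction* $(M,x)$.
2. At a junction $(t,x)$ with $t\ge1$, it chooses $y\in[Q]$. It enters the first round of level $t$ with tag $(x,y)$ and parity $0$.
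3. Round $\tau$ begins in a *hub* $(\tau,z,c)$, where $c$ is the parity. The controller chooses a bit $b$ and moves to the *pool state* $(\tau,j,c\oplus b)$ with $j\sim p_{\tau zb}$. In the last round of a test only $b=c$ is allowed, so each test begins and ends with parity $0$.
4. In a pool state $(\tau,j,c)$, it chooses any tag $z'$ with $j\in U_{\tau z'}$ and enters the next round with that tag and parity $c$. After the last round of level $t$, the tag $(x,y)$ leads to the junction $(t-1,y)$. Each pool state also has an action that leads along a separate path to a failure state.

The junction $(0,1)$ is the goal, and the other junctions $(0,x)$ are failure states. The separate paths are padded so that every trajectory reaches the goal or a failure state after exactly $T_0=1+M(2Rs+1)\le H/2$ steps. The process has $m\le H^{303}$ pairs. We have not tried to reduce this exponent.

**Lemma 1.** *With probability $1-o(1)$, the goal can be reached from the initial state with probability $1-o(1)$, while from each junction $(M,x)$ with $x\ne y_M$ every policy reaches it with probability $o(1)$.*

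The proof is in Appendix A.

**Lemma 2.** *For any $(T,k)$-method, the probability that its policy gives weight at least $1/2$ to the action $y_M$ in the initial state is $o(1)$.*

The proof is in Appendix B.

*Proof of Theorem 1.* Make the goal and the failure states absorbing. Give reward $1$ at the goal and $0$ elsewhere. The value of a policy is its probability of reaching the goal times $\gamma^{T_0}/(1-\gamma)$, and $\gamma^{T_0}\ge1/2$. An $H/8$-optimal policy therefore loses at most $1/4$ of that probability.

On the event of Lemma 1, such a policy chooses $y_M$ with probability at least $1/2$. By Lemma 2, the method succeeds on the random instance with probability $o(1)$. Averaging gives a fixed valid instance on which it fails with probability at least $2/3$. ∎

### 2.2 A matching method

**Theorem 2.** *Let $2\le h\le H$ and $\varepsilon,\delta\in(0,1)$. There is a $(T,k)$-method with*
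$$T=\widetilde{\mathcal O}(H/h),\qquad k=\widetilde{\mathcal O}(h)$$
*that, with probability at least $1-\delta$, finds the optimal value of every state within $\varepsilon/(2H)$ and returns an $\varepsilon$-optimal policy. The same guarantee is attainable with $k=0$ and $T=\widetilde{\mathcal O}(\sqrt H)$. Neither method uses $P^\top$.*

In this subsection $\|\cdot\|$ is the maximum norm. A *problem of horizon at most $h$* is an operator
$$(\mathcal Bv)_i=\max_a\{r_{ia}+\beta P_{ia}v\},\qquad 0\le\beta\le1-1/h,$$
with arbitrary known real rewards. Its fixed point $v_*$ and its residual $\operatorname{res}(v)=\|\mathcal Bv-v\|$ satisfy $\|v-v_*\|\le h\operatorname{res}(v)$.

The *proximal problem* with center $x$ and parameter $g\ge2$ is
$$\mathcal B_{x,g}v=(1-1/g)\,\mathcal Bv+x/g .$$
It has the same matrix $P$ and horizon at most $g$. Since $\mathcal B$ is a $\beta$-contraction, the fixed point $w$ of $\mathcal B_{x,g}$ satisfies
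$$\|w-v_*\|\le\frac{\|x-v_*\|}{1+(g-1)(1-\beta)} . \tag{2}$$

Call $\widehat P$ a *$k$-sample* if each of its rows is the empirical distribution of $k$ independent draws from the corresponding row of $P$. Different rows may be arbitrarily dependent. Let $\operatorname{Correct}(\mathcal B,v)$ be the solution $w$ of
$$w_i=\max_a\{r_{ia}+\beta P_{ia}v+\beta\widehat P_{ia}(w-v)\}.$$
Computing it takes one product with $P$ and the solution of an explicitly known MDP.

**Lemma 3.** *Fix a problem $\mathcal B$ of horizon at most $h$ and a vector $v$. Let $\iota\ge1$ and $k>h\iota$. With probability at least $1-2me^{-\iota}$,*
$$\|\operatorname{Correct}(\mathcal B,v)-v_*\|\le6h\sqrt{h\iota/k}\,\operatorname{res}(v). \tag{3}$$

The proof is in Appendix C.

A correction turns a small residual into a small error. To repeat it, we must turn the small error back into a small residual. A proximal problem of shorter horizon does this, and we solve that problem recursively.

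> **Algorithm 1.** $\operatorname{Refine}(\mathcal B,v,h)$, with a global parameter $\bar h\ge2h$
>
> 1. If $h\le2$, return $\mathcal B^3v$.
> 2. $g\leftarrow\max\{2,\;h(h/\bar h)^{1/4}\}$.
> 3. $v_1\leftarrow\operatorname{Refine}(\mathcal B_{v,g},v,g)$.
> 4. $v_2\leftarrow\operatorname{Correct}(\mathcal B,v_1)$, using the next $k$-sample.
> 5. Return $\operatorname{Refine}(\mathcal B_{v_2,g},v_2,g)$.

**Lemma 4.** *Let $\mathcal B$ have horizon at most $h$, and let $k\ge10^6\bar h\iota$. Algorithm 1 makes $\mathcal O(\log^4\bar h)$ products and corrections. If all its corrections obey (3), its output has residual at most $\|v-v_*\|/(2h)$, and hence error at most $\|v-v_*\|/2$.*

*Proof.* Until the base case is reached, each level of recursion raises $\bar h/h\ge2$ to the power $5/4$. The depth is thus $\log_{5/4}\log_2\bar h+\mathcal O(1)$. Each call makes two recursive calls, and $\log_{5/4}2<4$, which gives the count.

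We prove the residual bound by induction. For $h\le2$ the residual is at most $\beta^3(1+\beta)\|v-v_*\|\le\|v-v_*\|/4$.

Now consider a recursive call with center $x$, and put $D=\|x-v_*\|$. By (2), its fixed point is within $2D$ of $x$. By induction, its output $u$ satisfies $\|\mathcal B_{x,g}u-u\|\le D/g$ and $\|u-x\|\le3D$. The identity
$$\mathcal B_{x,g}u-u=(1-1/g)(\mathcal Bu-u)+(x-u)/g$$
then gives $\operatorname{res}(u)\le8D/g$.

Apply this to lines 3 and 5, and apply (3) to line 4. Since $(h/g)^2\le(\bar h/h)^{1/2}$, the final residual is at most
$$\frac8g\cdot6h\sqrt{\frac{h\iota}k}\cdot\frac8g\,\|v-v_*\|\le\frac{384}h\sqrt{\frac{\bar h\iota}k}\,\|v-v_*\|\le\frac{\|v-v_*\|}{2h}.\qquad∎$$

Because Lemma 3 allows dependent rows, the samples can themselves be obtained from products.

**Lemma 5.** *Let $k\ge\iota\ge1$. From $\mathcal O\big(k(\iota+\ln(nk))^2\big)$ products $Pv$ one can produce $k$ states for every row, whose joint law for that row is within total variation $e^{-\iota}$ of $k$ independent draws.*

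The proof is in Appendix D.

*Proof of Theorem 2.* Let $\mathcal B$ be the Bellman operator of the given MDP. Put
$$\bar h=2h,\qquad \eta=\frac{\varepsilon}{8H^2},\qquad \bar t=\Big\lceil\frac{4H}h\ln\frac{4H^2}\varepsilon\Big\rceil,\qquad J=\Big\lceil\log_2\frac{16Hn\bar t}{\eta\delta}\Big\rceil .$$
Start from $x_0=0$. At outer iteration $t$, apply Algorithm 1 to $\mathcal B_{x_t,h}$ a total of $J$ times, starting at $x_t$. Obtain $x_{t+1}$ by rounding each coordinate of the result down to the grid $\eta(\mathbb Z+\omega_t)$. The shifts $\omega_t$ are independent and uniform in $[0,1]$.

An outer iteration makes at most $J'=\mathcal O(J\log^4\bar h)$ corrections, where we take $J'\geq1$. Set $\iota=\ln(6m\bar tJ'/\delta)$ and $k=\lceil10^6\bar h\iota\rceil$. Prepare $J'$ independent $k$-samples once, and use the same sequence of samples in every outer iteration.

To justify this reuse, define ideal centers by $\bar x_0=0$, with $\bar x_{t+1}$ the rounded exact fixed point $w_t$ of $\mathcal B_{\bar x_t,h}$. They do not depend on the samples. The factor in (2) is at most $1-h/(4H)$, so
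$$\|\bar x_t-v_*\|\le He^{-th/(4H)}+2H\eta .$$
In particular, $\|\bar x_t-w_t\|\le4H$ and $\|\bar x_{\bar t}-v_*\|\le\varepsilon/(2H)$.

Run the inner procedure from each ideal center. The input of its $j$-th correction depends only on that center and the first $j-1$ samples. Each correction therefore violates (3) with probability at most $3me^{-\iota}$, even when the samples come from independent runs of Lemma 5. By a union bound and Lemma 4, with probability at least $1-\delta/2$ all the results are within $4H2^{-J}$ of the vectors $w_t$.

Since $w_t$ is independent of $\omega_t$, with probability at least $1-\delta/2$ no coordinate of any $w_t$ is that close to its grid. On these two events, induction gives $x_t=\bar x_t$ for all $t$. A greedy policy for $x_{\bar t}$ loses at most $2H\|x_{\bar t}-v_*\|\le\varepsilon$ [16].

The method uses $\widetilde{\mathcal O}(H/h)$ products and $kJ'=\widetilde{\mathcal O}(h)$ draws per row. Lemma 5 with $h=\max\{2,\sqrt H\}$ gives the second statement. ∎

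Table 1 compares these estimates with earlier ones.

**Table 1.** Access to $P$ in the discounted case.

| Method | Products | Draws per pair | Source |
|---|---|---|---|
| Value iteration | $\widetilde{\mathcal O}(H)$ | $0$ | classical |
| Truncated variance reduction | $\widetilde{\mathcal O}(1)$ | $\widetilde{\mathcal O}(H^2)$ | [7] |
| Reuse of samples | $\widetilde{\mathcal O}(H/h)$ | $\widetilde{\mathcal O}(h^2)$ | [8] |
| Nested envelopes | $\widetilde{\mathcal O}(H/h)$ | $\widetilde{\mathcal O}(h)$ | Theorem 2 |
| Nested envelopes | $\widetilde{\mathcal O}(\sqrt H)$ | $0$ | Theorem 2 |
| Any method, worst case over $m\le H^C$ | $T\geq1$ with $T(T+k)=\widetilde\Omega(H)$ | $k$ | Theorem 1 |

### 2.3 Review of related results

The closest lower bounds we know are those of Goyal and Grand-Clément [4] and of Lee and Ryu [9, 10]. They are of order $H$ in the discounted case and $B/\varepsilon$ in the average-reward case, and they rely on a span condition. Theorem 2 and Corollary 1 below show that they do not extend to general matrix–vector methods. Theorem 1 gives the bound that does hold there.

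Three ideas in the proof of Theorem 1 come from other settings. Revealing one level per round is the pattern of pointer chasing [11]. Likelihood ratios of adaptive Gaussian measurements were used for matrix–vector lower bounds in [15]. Counting the patterns of polynomials to control all low-dimensional representations of a random graph is familiar from work on minrank [1].

The closest upper bound is due to Jin, Karmarkar, Sidford and Wang [8]. The outer reduction to a shorter horizon, with samples reused across subproblems, follows that work. We justify the reuse by the random rounding of Saks and Zhou [13]. The correction step is the variance reduction of [14], and Lemma 3 is a residual version of the estimate of Azar, Munos and Kappen [3]. Lemma 5 adapts precision sampling [2] and perfect sampling [6] to nonnegative real vectors. What lowers the number of draws from $h^2$ to $h$ is the recursion in Algorithm 1.

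### 2.4 Application to average-reward processes

As in [12], suppose that the Bellman equation
$$\bar v+u_i=\max_a\{r_{ia}+P_{ia}u\}$$
has a solution. We say that the bias span is at most $B$ if some solution has $\operatorname{sp}(u)=\max_iu_i-\min_iu_i\le B$. Optimality now refers to the long-run average reward.

**Corollary 1.** *Let $B\ge1$ be known and let $0<\varepsilon\le1/16$. For processes of bias span at most $B$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ from $\widetilde{\mathcal O}(\sqrt{B/\varepsilon})$ products and no draws. If $B/\varepsilon$ exceeds an absolute constant, every method without draws that succeeds with probability at least $1/2$ needs $\widetilde\Omega(\sqrt{B/\varepsilon})$ products, already for $m\le(B/\varepsilon)^C$.*

*Proof.* For the upper bound, take $H=4B/\varepsilon$ and let $v_*$ be the optimal discounted value. Center $u$ so that $\|u\|\le B/2$. The vector $H\bar v\mathbf 1+u$ has discounted residual at most $B/(2H)$. It is therefore within $B/2$ of $v_*$, and $\operatorname{sp}(v_*)\le2B$.

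Theorem 2 gives $v$ with $\|v-v_*\|\le\varepsilon/8$. For the undiscounted operator $\mathcal B_1$,
$$\operatorname{sp}(\mathcal B_1v-v)\le4\|v-v_*\|+\operatorname{sp}(v_*)/H\le\varepsilon .$$
By telescoping along a trajectory, every policy earns at most $\max_i(\mathcal B_1v-v)_i$ on average. The policy greedy for $\mathcal B_1v$ earns at least $\min_i(\mathcal B_1v-v)_i$, so it is $\varepsilon$-optimal.

For the lower bound, use the construction of Section 2.1 with $H=\lfloor B/(16\varepsilon)\rfloor$. Connect the goal to the initial state by a path of $H$ steps, each with reward $B/(2H)\le1$. Connect the failure states to the initial state by paths of the same length with no reward.

Every cycle has length $T_0+H\le2H$. Let $w_i\in[0,B/2]$ be the largest expected reward from state $i$ before the next return to the initial state, and let $t_i$ be the number of steps until that return. Then $\bar v=w_{\rm initial}/(T_0+H)$ and $u_i=w_i-\bar vt_i$ solve the Bellman equation, with $\operatorname{sp}(u)\le B$.

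The average reward of a policy equals its probability of reaching the goal in a cycle times $B/(2(T_0+H))\ge4\varepsilon$. An $\varepsilon$-optimal policy thus loses at most $1/4$ of this probability, and Lemmas 1 and 2 apply as before. ∎

At a fixed accuracy, this lower bound is a positive power of $m$. An estimate of $\widetilde{\mathcal O}(1/\varepsilon)$ products that does not depend on the size of the bias is therefore impossible.

## 3 Conclusion

On sufficiently large processes, the matrix–vector complexity of MDP optimization is $\sqrt H$ in the discounted case and $\sqrt{B/\varepsilon}$ in the average-reward case, up to logarithms. The lower bound applies in particular to every full-gradient method for the smoothed minimax formulation. The upper bound is attained by nested proximal envelopes with a sampled inner solver. It remains open whether the lower bound holds with far fewer states, and whether the running time can be made to match the number of products.

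# Appendices

## A Proof of Lemma 1

With probability $1-o(1)$, no list of a true tag contains a repeated label. The controller that keeps the true tags and always chooses $b=\xi_{\tau z}$ then fails with probability at most $2L/H^2$ per round. This proves the first claim.

For the second claim, let $V$ be the maximal probability of reaching the goal, and put $p=60$. Going backward in time, we show that
$$V(t,x)\le\beta+w(x),\qquad w\geq0,\qquad w(y_t)=1,\qquad\sum_{x\ne y_t}w(x)^p\le1/H. \tag{4}$$
Here $\beta$ starts at $0$ and grows by $H^{-2}$ per round. Statement (4) is clear for $t=0$. For $t=M$ it gives $V(M,x)\le H^{-1}+H^{-1/60}$ whenever $x\ne y_M$, as required.

**A recursive upper bound.** Assume (4) for $t-1$. At the end of level $t$, give each false tag the weight $W(x,y)=w(y)$. The true tag keeps the weight $2$ throughout the level.

For a hub $(\tau,z,c)$, put $\omega=1$ if $c$ is the parity of the sum of the bits $\xi_{\tau'z}$ over the remaining rounds $\tau'\ge\tau$ of its test. Otherwise put $\omega=1-\lambda$. We maintain the bound $V\le\beta+\omega W(z)$, with $\omega=1$ at the end of a test. It is trivial for the true tag.

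Suppose the bound holds after round $\tau$, and let $z$ be false. For each of the $2d$ labels $j$ in its list, define
$$Y=\max\{W(z'):z'\ne z,\ j\in U_{\tau z'}\},$$
where an empty maximum is $0$. Let $Z_z$ be the sum of those of these $2d$ numbers that exceed $H^{-2}$.

A pool state with label $j$ has value at most $\beta+\mathbf 1[j\in U_{\tau z}]\,\omega'W(z)+Y$, where $\omega'$ refers to the position after the round. If the hub has $\omega=1-\lambda$, there are two cases:

- If $b\ne\xi_{\tau z}$, the label falls outside $U_{\tau z}$ with probability at least $\lambda$.
- If $b=\xi_{\tau z}$, then $\omega'=1-\lambda$.

Each term of (1) has weight at most $1/d$. Hence, for either value of $\omega$,
$$V(\tau,z,c)\le\beta+H^{-2}+\omega W(z)+Z_z/d .$$
The bound is therefore preserved by the update $W(z)\leftarrow W(z)+2Z_z/d$.

At the start of a test, every false tag has $\omega=1-\lambda$. We absorb this factor into $W$ before passing to the preceding test. The weights so defined depend only on the lists and on $y_1,\dots,y_M$.

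**Growth in one round.** Let $F=\sum_{z\text{ false}}W(z)^p$ and $S=F+2^p$, and suppose that $S\le4Q$. The lists of round $\tau$ are independent of the current weights. Given the lists of the other tags, the $2d$ variables $Y$ of a tag $z$ are independent, and
$$\mathbb EY^p\le\frac{2dS}N,\qquad 2d\Pr(Y>H^{-2})\le\frac{4d^2SH^{120}}N=\mathcal O(H^{-14}).$$
If $\nu$ of them exceed $H^{-2}$, then $Z_z^p\le\nu^{p-1}\sum Y^p$. For each summand we have $\nu\le1+\nu'$, where $\nu'$ counts the other variables. This count is binomial with mean $o(1)$ and is independent of the summand. Thus $\mathbb EZ_z^p=\mathcal O(d^2S/N)$.

For $a,b\ge0$ we have $(a+b)^p-a^p\le2^p(a^p\mathbf 1[b>0]+b^p)$. The increment of $S$ in the round is therefore a nonnegative variable with mean
$$\mathcal O\big(H^{-14}+d^{2-p}Q^2/N\big)\,S=\mathcal O(H^{-5})\,S,$$
where we used $d\ge H^{1/3}$ and $Q^2/N=H^{14}$. By Markov's inequality, the increment exceeds $H^{-3}S$ with conditional probability $\mathcal O(H^{-2})$. With probability $1-o(1)$, this happens in no round that starts with $S\le4Q$.

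**Decay over a level.** On that event, one test replaces $F$ by at most
$$(1-\lambda)\big(F+2sH^{-3}(F+2^p)\big)\le(1-\lambda/2)F+2^{p+1}sH^{-3}.$$
Initially $F\le2Q$, so the condition $S\le4Q$ is maintained. After $R$ tests,
$$F\le2Qe^{-200L}+\mathcal O(sH^{-2})\le1/H .$$
Taking $w(x)=\max_yW(x,y)$ for $x\ne y_t$ proves (4) for level $t$. ∎

## B Proof of Lemma 2

Give the method all the public data, and extend it arbitrarily to instances in which (1) is not a distribution. Let $X$ and $G$ now denote the concatenations of the vectors in (1). With $\zeta_{\tau z}=(-1)^{\xi_{\tau z}}$,
$$X=\theta_0+\sum_{\tau,z}\zeta_{\tau z}u_{\tau z}+G .$$
Here $\theta_0$ is fixed. The vector $u_{\tau z}$ has two nonzero entries $\pm\lambda H^2/2$, in the first coordinates of the blocks $(\tau,z,0)$ and $(\tau,z,1)$. These vectors are orthogonal and have norm at most $H^2$. Norms in this appendix are Euclidean.

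**Step 1: the observations are linear.** A draw from (1) can be generated by choosing a uniform index $i\in[d]$ and tossing a coin with bias $dq_i$. Each $(\tau,z)$ gives rise to at most four rows. For each $(\tau,z)$, choose $4k$ uniform indices in advance, and let $I_{\tau z}$ be the set they form.

Reveal the coordinates of $X$ with these indices, for both values of $b$, as an additional first query. The method can then simulate its draws with its own coins. It now makes $T+1$ queries.

The vectors $v$ in a sequence of queries assign to each $(\tau,j)$ a vector $V_{\tau j}\in\mathbb R^{2T}$. It consists of their values at the pool states $(\tau,j,0)$ and $(\tau,j,1)$, padded with zeros. For a list, put $\Delta_i=V_{\tau j_i}-V_{\tau j_i'}$. We reveal $\sum_iq_i\Delta_i$ in every block, which determines the products $Pv$.

These observations and the first query amount to an orthogonal projection $\Pi_1X$, where $\Pi_1$ is block diagonal. Each product $P^\top\mu$ adds at most one linear functional of $X$ per pool state. Thus the method observes $\Pi X$, where
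$$\Pi=\Pi_1+\Pi_2,\qquad\Pi_1\Pi_2=0,\qquad\operatorname{rank}\Pi_2\le NH^2,$$
and $\Pi_2$ is also an orthogonal projection.

**Step 2: any queries affect few tags.** Call $(\tau,z)$ *exposed* if
$$1\in I_{\tau z}\qquad\text{or}\qquad\Delta_1\Delta_1^\top\not\preceq\sum_{i\notin I_{\tau z}\cup\{1\}}\Delta_i\Delta_i^\top .$$
Suppose it is not exposed. In either of its blocks, a vector $w$ in the range of $\Pi_1$ has, for some $a\in\mathbb R^{2T}$, the coordinates
$$w_1=\frac{\langle a,\Delta_1\rangle}{H^2},\qquad w_i=\frac{\langle a,\Delta_i\rangle}{2dL}\quad\text{for } i\notin I_{\tau z}\cup\{1\}.$$
Hence $|w_1|\le2dLH^{-2}\|w\|$, and so
$$\|\Pi_1u_{\tau z}\|\le2dL\lambda=1/L. \tag{5}$$

A tag is *compromised* at level $t$ if either of the following holds:

- **(a)** It is exposed in at least half of the rounds of some test of that level.
- **(b)** The sum of $\|\Pi_2u_{\tau z}\|^2$ over the rounds of that level exceeds $H^{-4}$.

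We claim that, with probability $1-o(1)$ over the lists and the sets $I_{\tau z}$,
$$\text{every sequence of queries compromises at most }3H^{-4}Q^2\text{ tags at each level.} \tag{6}$$

Since $\sum_{\tau,z}\|\Pi_2u_{\tau z}\|^2\le H^4\operatorname{rank}\Pi_2\le NH^6$, at most $NH^{10}=H^{-4}Q^2$ tags satisfy (b).

For (a), first fix the vectors $V_{\tau j}$. Consider an index $i\notin I_{\tau z}$ whose matrix $\Delta_i\Delta_i^\top$ is not dominated by the sum over the other indices outside $I_{\tau z}$. Its leverage score among these vectors exceeds $1/2$. The scores sum to at most $2T$, so there are at most $4T$ such indices.

By symmetry of the indices, $(\tau,z)$ is exposed with probability at most $(4k+4T)/d\le1/16$. The rounds are independent. In a given test, a tag is therefore exposed in at least half of the rounds with probability at most $2^s16^{-s/2}=2^{-s}\le H^{-5}$.

To make this estimate uniform in the vectors $V_{\tau j}$, we use two classical results.

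- Any $\mu$ real polynomials of degree at most $D$ in $\nu\le\mu$ variables take at most $(8eD\mu/\nu)^\nu$ sign patterns in $\{-,0,+\}^\mu$ [18, 5].
- Suppose a class of events cuts out at most $\Gamma$ subsets of any $2K$ points, and $K\ge2/\eta^2$. Then the probability that some event's frequency in $K$ independent trials differs from its probability by more than $\eta$ is at most $4\Gamma e^{-K\eta^2/8}$ [17].

Fix a test. Its $K=Q^2$ tags, each with its $s$ lists and index sets, are the independent trials. The events are indexed by the $\nu=2TsN\le NH$ entries of the vectors $V_{\tau j}$. Whether a symmetric matrix of order $2T$ is positive semidefinite is determined by the signs of $2T$ coefficients of its characteristic polynomial. Here these coefficients have degree at most $4T$.

It follows that $\ln\Gamma=\mathcal O(NHL)$. For $\eta=H^{-5}$ we have $K\eta^2=NH^4$. A union bound over the tests shows that, with probability $1-o(1)$, each test contributes at most $2H^{-5}Q^2$ tags to (a). This proves (6).

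From now on, fix lists and index sets satisfying (6), and fix the coins of the method.

**Step 3: the parity of an uncompromised tag is hidden.** Let $\mathbb P_l$ be the law in which levels $1,\dots,l$ are generated as before, while all tags of the higher levels receive odd parities. The actual law is $\mathbb P_M$.

Let $E_l$ be the event that the first $l$ queries compromise no true tag at a level above $l$. We show that every event $A\subseteq E_l$ determined by $y_1,\dots,y_M$ and the first $l$ answers satisfies
$$|\mathbb P_M(A)-\mathbb P_l(A)|\le H^{-2}. \tag{7}$$

Fix $y_1,\dots,y_M$ and change the parities one test at a time. For one change, condition on all signs except the $s$ signs $\zeta=(\zeta_1,\dots,\zeta_s)$ of the true tag in that test. Then $X=\theta+\sum_i\zeta_iu_i+G$ with $\theta$ fixed. Let $\mathbb Q_\zeta$ be the law of the first $l$ answers, and let $\mathbb Q_0$ be their law when $\zeta=0$.

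Orthonormalize the measured functionals in the order in which they are asked. Each is determined by the earlier observations, so their values on $G$ are independent standard normal variables. This has two consequences. First,
$$\rho_\zeta:=\frac{d\mathbb Q_\zeta}{d\mathbb Q_0}=\exp\Big(\sum_i\zeta_iY_i-\frac12\Big\|\sum_i\zeta_i\Pi u_i\Big\|^2\Big),\qquad Y_i=\langle\Pi u_i,X-\theta\rangle .$$
Second, $\exp\big(a\langle\Pi u_i,G\rangle-a^2\|\Pi u_i\|^2/2\big)$ has mean $1$ for every real $a$. Markov's inequality gives
$$\Pr\big(|\langle\Pi u_i,G\rangle|>1/8,\ \|\Pi u_i\|^2\le2/L^2\big)\le2e^{-L^2/256}. \tag{8}$$

Since $\Pi_1$ is block diagonal, on $E_l$ we have
$$\sum_{i\ne i'}|\langle\Pi u_i,\Pi u_{i'}\rangle|=\sum_{i\ne i'}|\langle\Pi_2u_i,\Pi_2u_{i'}\rangle|\le sH^{-4}.$$
Let $\widetilde\rho_\zeta=\prod_i\exp(\zeta_iY_i-\|\Pi u_i\|^2/2)$. On $E_l$, it follows that $|\widetilde\rho_\zeta-\rho_\zeta|\le sH^{-4}\rho_\zeta$.

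Write $\mathbb E_\zeta$ for the average over uniform signs. The densities of the even and odd mixtures differ by $2\,\mathbb E_\zeta[\rho_\zeta\prod_i\zeta_i]$. For the product form, $\mathbb E_\zeta[\widetilde\rho_\zeta\prod_i\zeta_i]=\mathbb E_\zeta[\widetilde\rho_\zeta]\prod_i\tanh Y_i$. On $E_l$, the two densities therefore differ by at most
$$2\Big(2\prod_i|\tanh Y_i|+sH^{-4}\Big)\,\mathbb E_\zeta\rho_\zeta . \tag{9}$$

On $E_l$, at least $s/2$ of the indices are unexposed, and by (5) they satisfy $\|\Pi u_i\|^2\le2/L^2$. Under $\mathbb Q_\zeta$, each such index has
$$|Y_i|\le|\langle\Pi u_i,G\rangle|+2/L^2+sH^{-4}.$$
By (8), outside an event of probability $2se^{-L^2/256}$, all these indices have $|Y_i|\le1/4$. In that case $\prod_i|\tanh Y_i|\le2^{-s}$.

Integrating (9) against $\mathbb Q_0$ shows that one change alters the probability of $A$ by at most $3sH^{-4}$. There are at most $H/s$ changes, which proves (7).

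**Step 4: one level per query.** The first query is fixed, and the true tags at levels above $1$ are uniform. By (6), $\mathbb P_M(E_1^c)\le3MH^{-4}$.

The first $l+1$ queries are determined by the first $l$ answers. Under $\mathbb P_l$, these answers are independent of $y_{l+1},\dots,y_M$. Each true tag at a level above $l+1$ is then uniform and independent of those queries. By (6) and (7),
$$\mathbb P_M(E_l\setminus E_{l+1})\le3MH^{-4}+H^{-2}.$$
Summing over $l$ gives $\mathbb P_M(E_{T+1}^c)=o(1)$.

Finally, $M=T+2$, so under $\mathbb P_{T+1}$ the returned policy is independent of $y_M$. It gives $y_M$ weight at least $1/2$ with probability at most $2/Q$. One more application of (7) completes the proof. ∎

## C Proof of Lemma 3

Let $\rho=\operatorname{res}(v)$, which we may assume positive, and let $w=\operatorname{Correct}(\mathcal B,v)$. Define the costs
$$c_{ia}=\rho-(r_{ia}+\beta P_{ia}v-v_i).$$
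They are nonnegative, and $\min_ac_{ia}\le2\rho$. The vectors
$$u=\frac{\rho}{1-\beta}\mathbf 1-(v_*-v),\qquad\widehat u=\frac{\rho}{1-\beta}\mathbf 1-(w-v)$$
solve $u_i=\min_a\{c_{ia}+\beta P_{ia}u\}$ and $\widehat u_i=\min_a\{c_{ia}+\beta\widehat P_{ia}\widehat u\}$. Thus $0\le u\le2\rho h$. Rescale so that $2\rho h=1$, and put $\theta=\sqrt{h\iota/k}<1$. We must show that $\|\widehat u-u\|_\infty\le3\theta$.

On $[0,1]$ define
$$\varphi(x)=\frac{\ln(1+\theta x)}\theta\le x\le\psi(x)=-\frac{\ln(1-\theta x)}\theta,$$
and apply these functions coordinatewise. Independence of the draws within a row gives
$$\mathbb Ee^{\theta k\widehat P_{ia}\varphi(u)}=e^{\theta k\varphi(P_{ia}u)},\qquad\mathbb Ee^{-\theta k\widehat P_{ia}\psi(u)}=e^{-\theta k\psi(P_{ia}u)}.$$
Note that $\iota/(\theta k)=\theta/h$. By Markov's inequality, with probability at least $1-2me^{-\iota}$ every row satisfies
$$\widehat P_{ia}\varphi(u)\le\varphi(P_{ia}u)+\theta/h,\qquad\widehat P_{ia}\psi(u)\ge\psi(P_{ia}u)-\theta/h .$$

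The function $\varphi$ is concave, vanishes at zero and has slope at least $1/(1+\theta)$. For a minimizing action $a$, therefore, $\varphi(u_i)\ge c_{ia}/(1+\theta)+\beta\varphi(P_{ia}u)$. The vector $u^+=(1+\theta)\varphi(u)$ then satisfies
$$u_i^+\ge c_{ia}+\beta\widehat P_{ia}u^+-2\theta/h .$$
Iterating the monotone empirical operator gives $\widehat u\le u^++2\theta\le u+3\theta$.

The function $\psi$ is convex and increasing, vanishes at zero and has slope at most $1/(1-\theta)$. For every action, therefore, $\psi(u_i)\le c_{ia}/(1-\theta)+\beta\psi(P_{ia}u)$. The vector $u^-=(1-\theta)\psi(u)$ then satisfies
$$u_i^-\le c_{ia}+\beta\widehat P_{ia}u^-+\theta/h .$$
Hence $\widehat u\ge u^--\theta\ge u-2\theta$. ∎

## D Proof of Lemma 5

Let $\Lambda=\lceil C'(\iota+\ln(nk))\rceil$, where $C'$ is a large absolute constant.

**One trial.** For each state $j$, generate an independent unit-rate Poisson process on $[0,\Lambda]$. Attach $\Lambda$ independent random signs to each point. For a row $p$ of $P$, a point $t$ of a state $j$ with $p_j>0$ has *time* $t/p_j$, *size* $p_j/t$ and *mark* $j$.

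Each of the following quantities equals $\langle p,v\rangle$ for a vector $v$ that does not depend on $p$:

- the total size $S$;
- each of the $\Lambda$ signed sums of the sizes;
- for each binary digit, the total size of the points whose mark has that digit equal to $1$.

Thus $\mathcal O(\Lambda)$ products give these quantities for all rows. A row *accepts* the trial if $S>0$ and all its signed sums have absolute value at least $0.8S$. It then forms a state by taking the size-weighted majority in each digit.

**Correctness.** The points with time at most $\Lambda$ form a unit-rate Poisson process with independent marks of law $p$. They are independent of the remaining points. Define the ideal output to be the mark of the earliest of them, or an independent draw from $p$ if there is none. The ideal output has law $p$ and is independent of all sizes and signs, and hence of acceptance.

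If the largest size exceeds $S/2$, the majority vote recovers its mark. Otherwise each signed sum has variance at most $S^2/2$, and by Chebyshev's inequality the row accepts with probability at most $0.8^\Lambda$. A trial is therefore accepted with a non-ideal output with probability at most $e^{-\Lambda}+0.8^\Lambda$.

**Acceptance probability.** The points with time above $1$ have expected total size
$$\sum_jp_j\ln(\Lambda/p_j)\le\mu:=\ln(n\Lambda).$$
Their total size is thus at most $2\mu$ with probability at least $1/2$. Independently, with probability $e^{-1}/(18\mu)$, exactly one point has time at most $1$ and its time is at most $1/(18\mu)$. When both events occur, that point has size at least $0.9S$ and the row accepts. The acceptance probability is therefore $\Omega(1/\Lambda)$.

Perform $\mathcal O(k\Lambda)$ independent trials and keep the first $k$ accepted outputs of each row, filling in any missing or invalid outputs arbitrarily. Since $k\ge\iota$, Chernoff's inequality shows that a given row has fewer than $k$ acceptances with probability at most $e^{-\iota}/2$. For large $C'$, the probability that it has a non-ideal output is also at most $e^{-\iota}/2$. Outside these events its outputs coincide with $k$ independent draws from $p$. The total number of products is $\mathcal O(k\Lambda^2)$. ∎
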